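# Joint Penalized GMM for Inference on Nonlinear Functionals of Nonparametric Instrumental Variable Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast a nonparametric instrumental variable estimator must converge to permit root-$n$ inference on a nonlinear functional. Existing automatic debiasing needs a mean square rate faster than $n^{-1/4}$, which ill-posedness often rules out. We fit the structural function and the Riesz representer jointly by penalized GMM. Suppose both are identified and have dictionary expansions whose coefficients are summable with logarithmic weights. We then obtain asymptotic normality with no rate condition for convex, concave and quadratic functionals, and under the rate $o(n^{-1/6})$ for all functionals with three bounded derivatives. Neither result needs a restricted eigenvalue condition or a rate for the Riesz representer.

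More generally, let the initial estimator have error $\kappa_n$, and let the dictionaries approximate the unknown functions to accuracy $\eta_n$. With a finite dictionary for the representer, our estimator converges at the rate $n^{-1/2}+\kappa_n\eta_n+\kappa_n^3$, and we prove a matching lower bound. Hence the exponent $1/6$ is sharp, and the exponent $1/4$ is sharp when nothing is known beyond the rate of the initial estimator.

## 1. Introduction

Nonparametric instrumental variable (NPIV) models allow a researcher to handle endogeneity without choosing a functional form. The quantity finally reported is usually a functional of the structural function $\gamma_0$, and many such functionals are nonlinear. Welfare measures, the dispersion of marginal effects, and price elasticities computed from an inverse demand system are examples.

Machine learning estimators of $\gamma_0$ are regularized, so plug-in estimates must be debiased. Bakhitov (2026) does this automatically, estimating the Riesz representer (RR) $\alpha_0$ by penalized GMM (PGMM). His Theorem 4 proves asymptotic normality for nonlinear functionals under three substantive conditions: a restricted eigenvalue bound, a product rate condition, and $\|\hat\gamma-\gamma_0\|=o_p(n^{-1/4})$. The last is stated in the norm in which ill-posed problems have slow rates. He leaves open whether it can be weakened.

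We answer this question. The moment conditions that define the RR of a nonlinear functional involve $\gamma_0$, so they also restrict $\gamma_0$. Our estimator imposes them on both unknown functions, together with the IV moments. This removes the quadratic bias even when it does not improve the estimate of $\gamma_0$. There are three results.

1. For convex, concave and quadratic functionals, we obtain asymptotic normality at any degree of ill-posedness. No initial estimator and no convergence rate are needed (Theorem 1).
2. For general smooth functionals, an initial estimator with $L_3$ error $o(n^{-1/6})$ suffices (Theorem 2 and Corollary 2). For these functionals, Bakhitov's estimator and rate conditions are the special case of Theorem 2 in which our dictionaries are empty.
3. The condition $\sqrt n(\kappa_n\eta_n+\kappa_n^3)\to0$ is necessary as well as sufficient, even if the RR and the distribution of regressors and instruments are known (Theorem 3).

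The gains require that $\gamma_0$, like $\alpha_0$, can be approximated by a dictionary, and the second result uses a third derivative of the functional. Theorem 3 shows that the approximation requirement cannot be dropped. It also exhibits models in which our inference is uniformly valid although no estimator of $\gamma_0$ uniformly attains $n^{-1/4}$.

Our work builds on automatic debiased machine learning (Chernozhukov, Newey and Singh, 2022) and on the NPIV influence function of Ichimura and Newey (2022). Recent work on inference under weak identification in inverse problems concerns linear functionals (Bennett et al., 2022; Shen et al., 2026; Graham and Rotnitzky, 2026). For nonlinear functionals of sieve estimators, Chen and Pouzo (2015) and Chen and Christensen (2018) require a negligible linearization remainder. Breunig and Chen (2021) attain the minimax rate for a weighted integral of $\gamma_0^2$, which is logarithmic under severe ill-posedness. Their parameter space does not restrict the RR, so there is no conflict with Theorem 1.

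A second literature goes below $n^{-1/4}$ by higher-order corrections (Robins et al., 2008; Mackey, Syrgkanis and Zadik, 2018). The closest contribution is Chernozhukov and Shi (2026). For nonlinear functionals of a regression, they reach $n^{-1/6}$, $n^{-1/8}$ and beyond when a working space reproduces the regression error. Their construction uses $E[Y-\hat\gamma(X)\mid X]=\gamma_0(X)-\hat\gamma(X)$, which fails under endogeneity. We use no higher-order influence function, and Theorem 3 shows that in ill-posed models this sequence of improvements stops at $n^{-1/6}$.

Several ingredients come from earlier work. Fitting nuisance parameters by setting the gradient of a doubly robust estimator to zero appears in Vermeulen and Vansteelandt (2015) and Smucler, Rotnitzky and Robins (2019). Bennett et al. (2023) use the Lagrangian of $\|\gamma\|^2$ to estimate the minimum-norm NPIV solution, and Shapiro (1991) derives limit laws for the values of convex stochastic programs. Comparing stationary values of a Lagrangian by the trapezoidal rule, with a cubic remainder, is a device from numerical analysis (Becker and Rannacher, 2001). Our lower bound uses the reduced-form model of Chen and Reiss (2011) and random sign mixtures as in Robins et al. (2009) and Balakrishnan, Kennedy and Wasserman (2023). The last paper shows that the squared initial error is unavoidable for quadratic functionals in well-posed problems without structure.

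Section 2 sets up the model and explains the idea. Sections 3 and 4 give the inference results, Section 5 gives the lower bound, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the $L_2$ norm of a function or the Euclidean norm of a vector, and $E_n$ for the sample average. Constants $C$ do not depend on $n$. Put $\omega_j=\sqrt{1+\log j}$ and
$$
|v|_1=\sum_j|v_j|,\quad |v|_\omega=\sum_j\omega_j|v_j|,\quad |v|_{\omega^2}=\sum_j\omega_j^2|v_j|,\quad |v|_*=\max_j\frac{|v_j|}{\omega_j}.
$$
For a stacked vector $u=(\beta,\rho)$, each block is indexed from one. The first three norms are summed over the blocks and the last is maximized. Thus $|g'u|\le|g|_*|u|_\omega$.

## 2. Learning nonlinear functionals under endogeneity

### 2.1 Functionals of interest and examples

We observe $n$ independent copies of a vector $W$ that contains $(Y,X,Z)$, where
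$$
Y=\gamma_0(X)+\varepsilon,\qquad E[\varepsilon\mid Z]=0,\qquad \theta_0=E[m(W,\gamma_0)].
$$
Let $T\gamma=E[\gamma(X)\mid Z]$. The law of $(X,Z)$ is fixed. The rest of the law of $W$ may change with $n$, which gives uniform versions of the results.

Functions of $x$ belong to a linear space $\mathcal H$. For each value of $W$, a known seminorm $N_W$ on $\mathcal H$, with $N_W(\zeta)\ge|\zeta(X)|$, measures the features of $\zeta$ that enter $m$. Set $\|\zeta\|_k=(E[N_W(\zeta)^k])^{1/k}$. When $N_W(\zeta)=|\zeta(X)|$, this is the usual $L_k$ norm.

**Example 1. Welfare.** The logit surplus $m(W,\gamma)=\log(1+e^{\gamma(X)})$ is convex. Here $N_W(\zeta)=|\zeta(X)|$.

**Example 2. Distributional policy effect.** For a policy $x\mapsto t(x)$, the functional $m(W,\gamma)=\gamma(t(X))^2-\gamma(X)^2$ is quadratic and indefinite. Here $N_W(\zeta)=|\zeta(X)|+|\zeta(t(X))|$.

**Example 3. Price elasticity.** The elasticity in Bakhitov (2026) is a rational function of first derivatives of $\gamma$. It is smooth where the share Jacobian has a bounded inverse. Here $N_W$ also includes those first derivatives, so our rate conditions apply to them.

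Write $D(W,\gamma,\zeta)$ for the Gateaux derivative of $m(W,\cdot)$ at $\gamma$ in the direction $\zeta$. It is assumed linear in $\zeta$ wherever it is used.

**Assumption 1.**

(i) $|D(W,\gamma_0,\zeta)|\le CN_W(\zeta)$, and there is $\alpha_0$ with $E[D(W,\gamma_0,\zeta)]=E[\alpha_0(Z)\zeta(X)]$ whenever $\|\zeta\|_2<\infty$.

(ii) $|\alpha_0(Z)|$, $N_W(\gamma_0)$ and $E[\varepsilon^2\mid Z]$ are bounded by $C$.

(iii) For $\psi_0=m(W,\gamma_0)-\theta_0+\alpha_0(Z)\varepsilon$, the variables $\psi_0^2$ are uniformly integrable in $n$, and $V=E\psi_0^2\ge1/C$.

For a fixed law, part (iii) says only that $0<V<\infty$.

### 2.2 Dictionaries and identification

Let $d_1(X),d_2(X),\dots$ and $b_1(Z),b_2(Z),\dots$ be fixed dictionaries, each finite or infinite. The vectors $d$ and $b$ collect their first $q=q_n$ and $p=p_n$ elements. Every element is used for all large $n$. There is no upper limit on $p$ or $q$.

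**Assumption 2.** $N_W(d_j)\le C$ and $|b_k(Z)|\le C$ for all $j$ and $k$.

**Assumption 3.** There is a nonrandom $\bar u=(\bar\beta,\bar\rho)$ with $|\bar u|_{\omega^2}\le C$ and
$$\|\gamma_0-d'\bar\beta\|_2+\|\alpha_0-b'\bar\rho\|\le Cn^{-1/2}.$$

Suppose $\gamma_0=\sum_j\beta_jd_j$ and $\alpha_0=\sum_j\rho_jb_j$ with $\sum_j(1+\log j)(|\beta_j|+|\rho_j|)\le C$. Then Assumption 3 holds once $p$ and $q$ are large enough. For trigonometric dictionaries and $N_W(\zeta)=|\zeta(X)|$, periodic Sobolev smoothness above half the dimension suffices, with $p$ and $q$ polynomial in $n$.

**Assumption 4.** For every sequence $\delta$ with $|\delta|_1<\infty$:

(i) if $E[d_j(X)\sum_k\delta_kb_k(Z)]=0$ for all $j$, then $\delta=0$;

(ii) if $E[b_k(Z)\sum_j\delta_jd_j(X)]=0$ for all $k$, then $\delta=0$.

Part (i) identifies the RR within its dictionary. For finite $b$ it is a rank condition. Part (ii) is completeness stated for the dictionaries, and only Theorem 1 uses it. Neither part limits the degree of ill-posedness.

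Bakhitov's Assumption 5 instead bounds a restricted eigenvalue away from zero. With $G=E[db']$ and a weight matrix $\Omega$, this eigenvalue is
$$
\phi^2(s)=\inf\left\{\frac{\delta'G'\Omega G\delta}{q\|\delta_S\|^2}:\ \delta\ne0,\ |S|\le s,\ |\delta_{S^c}|_1\le3|\delta_S|_1\right\}.
$$

**Proposition 1.** *Suppose Assumption 2 holds and $\Omega$ is symmetric with absolute row sums at most $C$. Then $\phi^2(s)\log p\le C'$ for all $s\ge1$, where $C'$ depends only on $C$.*

With bounded dictionaries and weights, that eigenvalue condition therefore forces $p$ to stay bounded. This is why we work with Assumption 4.

### 2.3 The orthogonal moment as a Lagrangian

For $u=(\beta,\rho)$, the debiased estimate based on $\gamma=d'\beta$ and $\alpha=b'\rho$ is
$$
Q(u)=E_n\big[m(W,d'\beta)+b'\rho\,(Y-d'\beta)\big].\tag{1}
$$
Its gradient stacks the Riesz moments and the IV moments:
$$
\partial_{\beta_j}Q=E_n[D(W,d'\beta,d_j)-d_j\,b'\rho],\qquad \partial_{\rho_k}Q=E_n[b_k(Y-d'\beta)].
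$$
PGMM uses the first block only to choose $\rho$. We use both blocks to choose both vectors.

To see what is gained, take $m(W,\gamma)=\gamma(X)^2$ and a function $g$ with $\|g\|=1$ and $Tg\approx0$. The IV moments cannot distinguish $\gamma_0+\kappa g$ from $\gamma_0$. Using this candidate leaves a bias of $\kappa^2$, even with the true RR. However, its population Riesz moment in the direction $g$ equals $2\kappa+E[(\alpha_0-\alpha)Tg]$. This is close to $2\kappa$ for every $\alpha$ of moderate size, so the Riesz moments detect the error.

The next lemma is the general form of this observation. Two approximate stationary points of $Q$ have nearly the same value, even if they are far apart.

**Lemma 1.** *Let $Q(\beta,\rho)=F(\beta)+\rho'(c-B\beta)$, where $F$ is differentiable and is convex, concave, or a polynomial of degree at most two. For any $u^0,u^1$ and $\Delta=u^1-u^0$,*
$$
|Q(u^1)-Q(u^0)|\le\sum_{t=0,1}\Big(|\nabla_\beta Q(u^t)'\Delta_\beta|+|\nabla_\rho Q(u^t)'\Delta_\rho|\Big).
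$$

## 3. Inference for convex, concave and quadratic functionals

With $Q$ from (1), define the joint PGMM estimator by
$$
\hat u\in\operatorname*{argmin}_u\Big\{\sqrt n\,|\nabla Q(u)|_*+|u|_{\omega^2}\Big\},\qquad \hat\theta=Q(\hat u).\tag{2}
$$
The variance estimator is
$$
\hat V=E_n\hat\psi^2,\qquad \hat\psi=m(W,\check\gamma)-\hat\theta+\check\alpha(Z)[Y-\check\gamma(X)],\tag{3}
$$
with $\check\gamma=d'\hat\beta$ and $\check\alpha=b'\hat\rho$. No sample splitting is used. For quadratic $m$, problem (2) is a linear program. Otherwise it need not be convex, but the proof applies to any point whose criterion is within a constant of the minimum.

**Assumption 5.**

(i) On $\mathcal H$, the map $m(W,\cdot)$ is convex for every $W$, or concave for every $W$, or a polynomial of degree at most two for every $W$.

(ii) For each $B$ there is $C_B$ such that, whenever $N_W(\gamma)\le B$ and $N_W(\tilde\gamma)\le B$,
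$$|D(W,\gamma,\zeta)-D(W,\tilde\gamma,\zeta)|\le C_BN_W(\gamma-\tilde\gamma)N_W(\zeta).$$

Examples 1 and 2 satisfy this assumption.

**Theorem 1.** *Under Assumptions 1–3 and 5, $\hat\theta-\theta_0=O_p(n^{-1/2})$. If Assumption 4 also holds, then*
$$
\hat\theta-\theta_0=E_n\psi_0+o_p(n^{-1/2}),\qquad \hat V-V\xrightarrow{p}0,\qquad \sqrt{n/\hat V}\,(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,1).\tag{4}
$$

The singular values of $T$ may decay arbitrarily fast. The proof of (4) uses only consistency of $\hat u$, and derives it from the assumptions.

## 4. General nonlinear functionals

For a general functional we apply Lemma 1 to a quadratic expansion of $m$ around an initial estimator. The procedure uses three tuning sequences $\eta_n$, $r_n$ and $\lambda_n$.

1. Split the sample into a fixed number $L\ge2$ of folds of about equal sizes $n_\ell$. From the data outside fold $\ell$, compute initial estimators $\hat\gamma_\ell$ and $\hat\alpha_\ell$. The choice $\hat\alpha_\ell=0$ is allowed. Optionally, insert $\hat\gamma_\ell$ as the first element of $d$; Assumption 4 still refers to the original dictionary.

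2. Let $E_\ell$ be the average over fold $\ell$, and let $H$ be the second derivative of $m$ in Assumption 6 below. Put
$$
m_\ell(W,\zeta)=m(W,\hat\gamma_\ell)+D(W,\hat\gamma_\ell,\zeta)+\tfrac12H(W,\hat\gamma_\ell,\zeta,\zeta),
$$
$$
Q_\ell(u)=E_\ell\big[m_\ell(W,d'\beta)+(\hat\alpha_\ell+b'\rho)(Y-\hat\gamma_\ell-d'\beta)\big].
$$

3. With $\|\zeta\|_{\ell,k}=(E_\ell[N_W(\zeta)^k])^{1/k}$, define a norm and its dual by
$$
R(\beta)=|\beta|_{\omega^2}+\frac{\|d'\beta\|_{\ell,2}}{r_n}+\frac{\|d'\beta\|_{\ell,3}}{\lambda_n^{1/3}},\qquad R^*(g)=\sup_{R(v)\le1}g'v.
$$
Let $\hat u_\ell$ minimize
$$
\frac{R^*(\nabla_\beta Q_\ell(u))}{\lambda_n}+\frac{|\nabla_\rho Q_\ell(u)|_*}{\eta_n}+R(\beta)+|\rho|_{\omega^2}.\tag{5}
$$

4. Set $\hat\theta=\sum_\ell(n_\ell/n)Q_\ell(\hat u_\ell)$. Compute $\hat V$ from (3), using $\check\gamma=\hat\gamma_\ell$ and $\check\alpha=\hat\alpha_\ell+b'\hat\rho_\ell$ on fold $\ell$.

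Since $\nabla Q_\ell$ is affine, (5) is a convex problem whatever the curvature of $m$.

**Assumption 6.** There is a set $\Gamma\subset\mathcal H$ that contains every $\hat\gamma_\ell$ with probability approaching one. For each $\gamma\in\Gamma$ there is a symmetric bilinear form $H(W,\gamma,\cdot,\cdot)$ such that, with $h=\gamma_0-\gamma$,
$$
N_W(\gamma)\le C,\quad |D(W,\gamma,\zeta)|\le CN_W(\zeta),\quad |H(W,\gamma,\zeta,\tilde\zeta)|\le CN_W(\zeta)N_W(\tilde\zeta),
$$
$$
|m(W,\gamma_0)-m(W,\gamma)-D(W,\gamma,h)-\tfrac12H(W,\gamma,h,h)|\le CN_W(h)^3,
$$
$$
|D(W,\gamma_0,\zeta)-D(W,\gamma,\zeta)-H(W,\gamma,h,\zeta)|\le CN_W(h)^2N_W(\zeta).
$$

By Taylor's theorem, this holds if $m$ has three bounded derivatives on a bounded convex set containing $\gamma_0$ and the initial estimators, with bounds measured by $N_W$.

For coefficients $\bar u_\ell=(\bar\beta_\ell,\bar\rho_\ell)$ that depend only on the data outside fold $\ell$, define the approximation errors
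$$
e_\ell=\gamma_0-\hat\gamma_\ell-d'\bar\beta_\ell,\qquad a_\ell=\alpha_0-\hat\alpha_\ell-b'\bar\rho_\ell .
$$

**Assumption 7.** There are such coefficients for which the following hold.

(i) $\sup_z|\hat\alpha_\ell(z)|+|\bar u_\ell|_{\omega^2}=O_p(1)$.

(ii) $n^{-1/2}\le\eta_n\le r_n\to0$, $\ \lambda_n=o(r_n)$, and $\eta_nr_n+(n\log(1/r_n))^{-1/2}=O(\lambda_n)$.

(iii) $\|\hat\gamma_\ell-\gamma_0\|_2=O_p(r_n)$, $\ \|\hat\gamma_\ell-\gamma_0\|_3^3=O_p(\lambda_n)$, $\ \|e_\ell\|_2=O_p(\eta_n)$, and $\|a_\ell\|=O_p(\lambda_n/r_n)$.

The sequence $\lambda_n$ will bound the remainder. It is allowed to be much smaller than the squared error $r_n^2$.

**Theorem 2.** *Under Assumptions 1, 2, 4(i), 6 and 7,*
$$
\hat\theta-\theta_0=E_n\psi_0+O_p(\lambda_n)+o_p(\eta_n).
$$
*If the dictionary $b$ is finite, the term $o_p(\eta_n)$ can be omitted. In particular, (4) holds if $\sqrt n\lambda_n\to0$ and either $\eta_n=n^{-1/2}$ or $b$ is finite.*

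With empty dictionaries, Assumption 4(i) is vacuous and $\hat\theta$ is the usual debiased estimator. Let $\kappa_n^\gamma\ge n^{-1/2}$ and $\kappa_n^\alpha$ be the mean square rates of the initial estimators. Take $\eta_n=r_n=\kappa_n^\gamma$ and $\lambda_n=\kappa_n^\gamma(\kappa_n^\gamma+\kappa_n^\alpha)+(n\log n)^{-1/2}$. Boundedness gives $\|\hat\gamma_\ell-\gamma_0\|_3^3\le C\|\hat\gamma_\ell-\gamma_0\|_2^2$. The requirement $\sqrt n\lambda_n\to0$ then becomes the pair of rate conditions in Bakhitov's Theorem 4. Nonempty dictionaries weaken these conditions as follows.

**Corollary 1.** *Let Assumptions 1, 2, 4(i), 6 and 7(i) hold. Suppose $\|\hat\gamma_\ell-\gamma_0\|_3=O_p(\kappa_n)$ and $\|e_\ell\|_2+\|a_\ell\|=O_p(\eta_n)$, where $n^{-1/2}\le\eta_n\le\kappa_n\to0$. Choose*
$$
r_n=\kappa_n,\qquad\lambda_n=\kappa_n\eta_n+\kappa_n^3+(n\log(1/\kappa_n))^{-1/2}.\tag{6}
$$
*If $\eta_n=n^{-1/2}$ or $b$ is finite, then*
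$$
\hat\theta-\theta_0=E_n\psi_0+O_p(\kappa_n\eta_n+\kappa_n^3)+o_p(n^{-1/2}).\tag{7}
$$

**Corollary 2.** *Let Assumptions 1–3, 4(i) and 6 hold. Suppose $\|\hat\gamma_\ell-\gamma_0\|_3=O_p(\kappa_n)$ with $n^{-1/2}\le\kappa_n=o(n^{-1/6})$. Insert $\hat\gamma_\ell$ into $d$, take $\hat\alpha_\ell=0$ and $\eta_n=n^{-1/2}$, and use (6). Then (4) holds.*

Only an upper bound on the rate is needed. The single choice $\kappa_n=n^{-1/6}/\log n$ serves every initial estimator that converges at least this fast.

For illustration, take $N_W(\zeta)=|\zeta(X)|$ and a mildly ill-posed model of degree $\varsigma$, with $k$ regressors and Hölder smoothness $\nu>k/2$. Under the conditions of Chen and Christensen (2018), the optimal sup-norm rate is $(n/\log n)^{-\nu/(2\nu+2\varsigma+k)}$. It is faster than $n^{-1/4}$ when $\nu>\varsigma+k/2$, and faster than $n^{-1/6}$ when $\nu>(\varsigma+k/2)/2$. The smoothness demanded by the rate condition is halved.

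## 5. Sharpness of the rate condition

Let $X$ be uniform on $[0,1]$. Fix any law of $(X,Z)$ for which $T$ is injective and the conditional density of $X$ given $Z=z$ is Lipschitz in $x$, uniformly in $z$. One example is the joint density $1+\sum_{j\ge1}4^{-j}\cos(\pi jx)\cos(\pi jz)$ on $[0,1]^2$.

Take $d_j(x)=\cos(\pi jx)$, $q=n$ and $N_W(\zeta)=|\zeta(X)|$. Let $W=(Y,X,Z,A)$ with $A\in[-8,8]^3$, and
$$
m(W,\gamma)=A_1\gamma(X)+A_2\gamma(X)^2+A_3\gamma(X)^3 .
$$
For $n^{-1/2}\le\eta_n\le\kappa_n\le1/\log n$, let $\mathcal P_n$ consist of the laws with the following properties:

- $Y=T\gamma_0(Z)+U$, where $U$ is standard normal and independent of $(X,Z,A)$.
- Assumption 1(i) holds with $\alpha_0\equiv1$.
- $\sup_x|\gamma_0(x)|\le2\kappa_n$, so the initial estimator $\hat\gamma=0$ has uniform error at most $2\kappa_n$.
- $\|\gamma_0-d'\bar\beta\|\le\eta_n$ for some $\bar\beta$ with $|\bar\beta|_{\omega^2}\le2$.

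**Theorem 3.**

*(i) The estimator of Section 4, with $\hat\gamma_\ell=0$, $\hat\alpha_\ell=1$, empty $b$ and tuning (6), satisfies (7) along every sequence $P_n\in\mathcal P_n$.*

*(ii) For all estimators $\tilde\theta$ and $\tilde\gamma$,*
$$
\liminf_n\ \sup_{P\in\mathcal P_n}\ \max_{\sigma=\pm1}P\Big(\sigma(\tilde\theta-\theta_0)\ge\tfrac12(\kappa_n\eta_n+\kappa_n^3)\Big)\ge\tfrac12,
$$
$$
\liminf_n\ \sup_{P\in\mathcal P_n}P\big(\|\tilde\gamma-\gamma_0\|\ge\kappa_n/2\big)\ge\tfrac12 .
$$

*(iii) The minimax rate, in probability, for $\theta_0$ over $\mathcal P_n$ is $n^{-1/2}+\kappa_n\eta_n+\kappa_n^3$. An estimator with $\sqrt{n/V}(\tilde\theta-\theta_0)\xrightarrow{d}\mathcal N(0,1)$ along every sequence $P_n\in\mathcal P_n$ exists if and only if $\sqrt n(\kappa_n\eta_n+\kappa_n^3)\to0$.*

When $\eta_n=\kappa_n$, the dictionary adds nothing to the order of accuracy of the initial estimator, and the threshold is $n^{-1/4}$. When $\eta_n=n^{-1/2}$, the threshold is $n^{-1/6}$. Further derivatives of $m$ cannot help, because $m$ is already a polynomial.

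Now take $\eta_n=n^{-1/2}$ and $\kappa_n=n^{-1/5}$. By part (ii), no estimator of $\gamma_0$ meets the $n^{-1/4}$ condition uniformly over $\mathcal P_n$. By part (i), the joint estimator is nevertheless uniformly asymptotically normal.

## 6. Conclusion

The Riesz moments of a nonlinear functional carry information about the structural function. Imposing them jointly with the IV moments removes the rate condition for convex, concave and quadratic functionals. For general smooth functionals it lowers the condition from $n^{-1/4}$ to the sharp threshold $n^{-1/6}$. Our normality results with an estimated RR require it to be identified within its dictionary. Selection among several representers, and the finite sample choice of the penalty constants, remain to be studied.

## Appendix A. Proofs of results

Let $\iota_j$ denote the $j$th unit vector, and put
$$f(\zeta)=D(W,\gamma_0,\zeta)-\alpha_0(Z)\zeta(X).$$
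By Assumption 1, $f$ is linear, $|f(\zeta)|\le CN_W(\zeta)$, and $Ef(\zeta)=0$ whenever $\|\zeta\|_2<\infty$.

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be independent random signs.*

*(i) If $x_1,x_2,\dots\in\mathbb R^n$ satisfy $n^{-1}\sum_ix_{ji}^2\le1$, then $E\max_j|n^{-1}\sum_i\xi_ix_{ji}|/\omega_j\le Cn^{-1/2}$.*

*(ii) If $|f_j(W)|\le F(W)$ for all $j$, then $E\max_j|(E_n-E)f_j|/\omega_j\le C\|F\|n^{-1/2}$.*

*Proof.* By Hoeffding's inequality and a union bound, the maximum in (i) exceeds $tn^{-1/2}$ with probability at most
$$2e^{-t^2/2}\sum_jj^{-t^2/2}\le4e^{-t^2/2}\qquad(t\ge2).$$
Integrating over $t$ gives (i). For (ii), symmetrize, apply (i) conditionally on the data, and use $E[(E_nF^2)^{1/2}]\le\|F\|$. ∎

**Lemma A.2.** *Let $f_1,\dots,f_q$ have mean zero and be bounded by $C$, and put $f_v=\sum_jv_jf_j$. If $r\to0$ and $n^{-1/2}=O(r)$, then*
$$
\sup\big\{|E_nf_v|:\ |v|_{\omega^2}\le1,\ E_nf_v^2\le Cr^2\big\}=O_p\big((n\log(1/r))^{-1/2}\big),
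$$
*uniformly over $q$ and over such families.*

*Proof.* Let $\Xi=\sup\{|(E_n-E)f_v^2|:|v|_{\omega^2}\le1\}$. Then
$$\Xi\le\max_{j,k}\frac{|(E_n-E)f_jf_k|}{\omega_j^2\omega_k^2}.$$
List the pairs in increasing order of $t=\max(j,k)$. The position of $(j,k)$ is at most $t^2$, and $\omega_{t^2}\le\sqrt2\,\omega_t\le\sqrt2\,\omega_j^2\omega_k^2$. Lemma A.1(ii) gives $E\Xi\le Cn^{-1/2}=O(r)$. With probability approaching one, the set in the lemma is therefore contained in the nonrandom set
$$\mathcal V=\{v:\ |v|_{\omega^2}\le1,\ Ef_v^2\le r^{1/2}\}.$$

By symmetrization, $E\sup_{\mathcal V}|E_nf_v|\le2E\sup_{\mathcal V}|E_n\xi f_v|$. Identify functions with their vectors of sample values. Let $J=\lceil r^{-1/4}\rceil$, and let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the $f_j$ with $j\le J$. For $v\in\mathcal V$ we have $\sum_{j>J}\omega_j|v_j|\le1/\omega_J$, and hence
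$$
|E_n\xi f_v|\le\big(E_n(\Pi\xi)^2\big)^{1/2}(r^{1/2}+\Xi)^{1/2}+\frac1{\omega_J}\max_j\frac{|E_n[\xi(I-\Pi)f_j]|}{\omega_j}.
$$
Given the data, $E_n(\Pi\xi)^2$ has mean at most $J/n$. Projection does not increase the sample norm, so Lemma A.1(i) applies to the second term. The expected supremum is thus at most
$$
C\sqrt{J/n}\;r^{1/4}+\frac{C}{\omega_J\sqrt n}\le\frac{C}{\sqrt n}\Big(r^{1/8}+(\log(1/r))^{-1/2}\Big).
$$
Markov's inequality completes the proof. ∎

**Lemma A.3.** *Let Assumptions 2 and 4(i) hold. If $|\delta_n|_{\omega^2}=O_p(1)$ and $E_n[d_jb'\delta_n]\xrightarrow{p}0$ for each $j$, then $|\delta_n|_\omega\xrightarrow{p}0$. Under Assumption 4(ii), the same holds with $b$ and $d$ interchanged.*

*Proof.* Extend vectors by zeros so that they are indexed by the whole dictionary. Fix $B,t>0$ and let $\mathcal K=\{\delta:|\delta|_{\omega^2}\le B,\ |\delta|_\omega\ge t\}$. In the norm $|\cdot|_\omega$, this set is closed and bounded, and its tails satisfy $\sum_{k>J}\omega_k|\delta_k|\le B/\omega_J$. Hence it is compact.

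The sets $\{\delta:\max_{j\le J}|E[d_j\sum_k\delta_kb_k]|>1/J\}$ are open and increase with $J$. They cover $\mathcal K$ by Assumption 4(i), so one of them contains $\mathcal K$. For each fixed $j$, Lemma A.1 gives
$$|(E_n-E)[d_jb'\delta_n]|\le|(E_n-E)[d_jb]|_*\,|\delta_n|_\omega=O_p(n^{-1/2}).$$
It follows that $P(\delta_n\in\mathcal K)\to0$. Since $B$ and $t$ are arbitrary, the claim follows. The second statement is symmetric. ∎

**Lemma A.4.** *Under Assumption 1, for nonrandom functions $e(X)$ and $a(Z)$,*
$$
E_n[m(W,\gamma_0)-D(W,\gamma_0,e)+(\alpha_0-a)(\varepsilon+e)]=\theta_0+E_n\psi_0+O_p\Big(\frac{\|e\|_2+\|a\|}{\sqrt n}+\|e\|_2\|a\|\Big).
$$

*Proof.* The left side equals $\theta_0+E_n\psi_0-E_n[f(e)+a\varepsilon]-E_n[ae]$. The variable $f(e)+a\varepsilon$ has mean zero and variance at most $C(\|e\|_2^2+\|a\|^2)$. Also $E|ae|\le\|a\|\|e\|_2$. ∎

### A.2 Proof of Proposition 1

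Assume $p\ge2$ and let $g_k=q^{-1/2}E[d(X)b_k(Z)]$. The operator norm of a symmetric matrix is at most its largest absolute row sum. Taking $\delta=\iota_k-\iota_l$ and $S=\{k\}$ therefore gives $\phi^2(s)\le C\|g_k-g_l\|^2$ for $k\ne l$.

Let $U\sim\mathcal N(0,I_q)$ be independent of $W$. Sudakov's inequality (Vershynin, 2018, Theorem 7.4.1) states that, for a universal $c>0$,
$$c\sqrt{\log p}\,\min_{k\ne l}\|g_k-g_l\|\le E\max_kU'g_k.$$
By Assumption 2, the right side is at most $Cq^{-1/2}E|U'd(X)|\le Cq^{-1/2}E\|d(X)\|\le C^2$. Combining the two bounds proves the claim. ∎

### A.3 Proof of Lemma 1

If $F$ is quadratic, so is $Q$. The trapezoidal rule is then exact:
$$Q(u^1)-Q(u^0)=\tfrac12\big(\nabla Q(u^0)+\nabla Q(u^1)\big)'\Delta.$$
If $F$ is convex, then
$$Q(\beta^1,\rho^1)-Q(\beta^0,\rho^1)\le\nabla_\beta Q(u^1)'\Delta_\beta,\qquad Q(\beta^0,\rho^1)-Q(\beta^0,\rho^0)=\nabla_\rho Q(u^0)'\Delta_\rho.$$
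Adding these bounds $Q(u^1)-Q(u^0)$ from above. Interchanging $u^0$ and $u^1$ bounds it from below. For concave $F$, apply the same argument to $-Q$. ∎

### A.4 Proof of Theorem 1

Put $e=\gamma_0-d'\bar\beta$, $a=\alpha_0-b'\bar\rho$ and $\Delta=\hat u-\bar u$.

*Step 1: the rate.* At $\bar u$,
$$
\partial_{\rho_k}Q=E_n[b_k\varepsilon]+E_n[b_ke],
$$
$$
\partial_{\beta_j}Q=E_nf(d_j)+E_n[D(W,\gamma_0-e,d_j)-D(W,\gamma_0,d_j)]+E_n[ad_j].
$$
Lemma A.1 controls the first term in each line. By Assumptions 2, 3 and 5(ii), the other terms are bounded, uniformly in $j$ and $k$, by $CE_n[N_W(e)+|a|]=O_p(n^{-1/2})$. Hence $|\nabla Q(\bar u)|_*=O_p(n^{-1/2})$.

The criterion in (2) is therefore $O_p(1)$ at $\bar u$, and so also at $\hat u$. This gives $|\nabla Q(\hat u)|_*=O_p(n^{-1/2})$ and $|\Delta|_{\omega^2}=O_p(1)$. By Lemma 1,
$$|Q(\hat u)-Q(\bar u)|\le O_p(n^{-1/2})\,|\Delta|_\omega.$$
The mean value theorem and Assumption 5(ii) give $m(W,\gamma_0-e)=m(W,\gamma_0)-D(W,\gamma_0,e)+O(N_W(e)^2)$. Applying Lemma A.4 to $Q(\bar u)$, we obtain
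$$
\hat\theta-\theta_0=E_n\psi_0+O_p(n^{-1})+O_p(n^{-1/2})\,|\Delta|_\omega.\tag{8}
$$
This proves the first claim.

*Step 2: consistency of $\hat u$.* For each $k$,
$$E_n[b_kd'\Delta_\beta]=\partial_{\rho_k}Q(\bar u)-\partial_{\rho_k}Q(\hat u)\xrightarrow{p}0.$$
Lemma A.3 gives $|\Delta_\beta|_\omega\xrightarrow{p}0$. Next, for each $j$,
$$
E_n[d_jb'\Delta_\rho]=\partial_{\beta_j}Q(\bar u)-\partial_{\beta_j}Q(\hat u)+E_n[D(W,d'\hat\beta,d_j)-D(W,d'\bar\beta,d_j)].
$$
Since $|\hat\beta|_1=O_p(1)$, Assumption 5(ii) bounds the last term by $O_p(1)|\Delta_\beta|_1$. Lemma A.3 now gives $|\Delta_\rho|_\omega\xrightarrow{p}0$. The remainder in (8) is therefore $o_p(n^{-1/2})$.

*Step 3: variance and normality.* We have $\sup_z|\check\alpha(z)|=O_p(1)$. Assumptions 1(i) and 5(ii) give $|m(W,\check\gamma)-m(W,\gamma_0)|\le O_p(1)N_W(\check\gamma-\gamma_0)$, uniformly in $W$. Hence
$$
|\hat\psi-\psi_0|\le O_p(1)N_W(\check\gamma-\gamma_0)+|\hat\theta-\theta_0|+\big(C|\Delta_\rho|_1+|a(Z)|\big)|\varepsilon|.\tag{9}
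$$
Here $N_W(\check\gamma-\gamma_0)\le C|\Delta_\beta|_1+N_W(e)$ and $E[a^2\varepsilon^2]\le C\|a\|^2$. Thus $E_n(\hat\psi-\psi_0)^2\xrightarrow{p}0$. Assumption 1(iii) gives both $E_n\psi_0^2-V\xrightarrow{p}0$ and Lindeberg's condition. The Cauchy–Schwarz inequality and Slutsky's lemma yield (4). ∎

### A.5 Proof of Theorem 2

Fix a fold and work on the event $\hat\gamma_\ell\in\Gamma$. The auxiliary lemmas are applied to $E_\ell$, conditionally on the other folds where needed. Drop the subscript $\ell$ from $e,a,\bar u,\hat u$. Put $h=\gamma_0-\hat\gamma_\ell$ and $\Delta=\hat u-\bar u$, so that $d'\bar\beta=h-e$.

*Step 1: the penalty at $\bar u$.* Since $N_W(e)\le C(1+|\bar\beta|_1)$, we have $\|e\|_3^3=O_p(\eta_n^2)=O_p(\lambda_n)$. By the conditional Markov inequality, this bound and those in Assumption 7(iii) also hold for the sample norms on fold $\ell$. Using $\eta_n\le r_n$, we obtain $R(\bar\beta)+|\bar\rho|_{\omega^2}=O_p(1)$.

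*Step 2: the moments at $\bar u$.* We have $\partial_{\rho_k}Q_\ell(\bar u)=E_\ell[b_k(\varepsilon+e)]$. Lemma A.1 gives
$$|\nabla_\rho Q_\ell(\bar u)|_*=O_p(n^{-1/2}+\eta_n)=O_p(\eta_n).$$
Now let $R(v)\le1$ and $\zeta=d'v$. Then $|v|_{\omega^2}\le1$, $\|\zeta\|_{\ell,2}\le r_n$ and $\|\zeta\|_{\ell,3}\le\lambda_n^{1/3}$. Also,
$$
\nabla_\beta Q_\ell(\bar u)'v=E_\ell\big[D(W,\hat\gamma_\ell,\zeta)+H(W,\hat\gamma_\ell,h-e,\zeta)-(\alpha_0-a)\zeta\big].
$$
By Assumption 6 and Hölder's inequality, its absolute value is at most
$$
|E_\ell f(\zeta)|+C\|h\|_{\ell,3}^2\|\zeta\|_{\ell,3}+C\|e\|_{\ell,2}\|\zeta\|_{\ell,2}+(E_\ell a^2)^{1/2}\|\zeta\|_{\ell,2}.
$$
Since $E_\ell f(\zeta)^2\le Cr_n^2$, Lemma A.2 applies to the first term with $f_j=f(d_j)$. Uniformly in $v$, the four terms have the respective orders
$$(n\log(1/r_n))^{-1/2},\qquad \lambda_n^{2/3}\lambda_n^{1/3},\qquad \eta_nr_n,\qquad (\lambda_n/r_n)r_n.$$
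Therefore $R^*(\nabla_\beta Q_\ell(\bar u))=O_p(\lambda_n)$.

*Step 3: comparison of values.* Steps 1 and 2 show that (5) is $O_p(1)$ at $\bar u$, and hence at $\hat u$. For both $u=\bar u$ and $u=\hat u$,
$$
R^*(\nabla_\beta Q_\ell(u))=O_p(\lambda_n),\qquad|\nabla_\rho Q_\ell(u)|_*=O_p(\eta_n).\tag{10}
$$
Moreover $R(\Delta_\beta)+|\Delta_\rho|_{\omega^2}=O_p(1)$. The function $Q_\ell$ has the form in Lemma 1 with quadratic $F$, so
$$
|Q_\ell(\hat u)-Q_\ell(\bar u)|\le O_p(\lambda_n)+O_p(\eta_n)\,|\Delta_\rho|_\omega.\tag{11}
$$

*Step 4: the value at $\bar u$.* Because $m_\ell$ is quadratic,
$$
m_\ell(W,h-e)=m_\ell(W,h)-D(W,\hat\gamma_\ell,e)-H(W,\hat\gamma_\ell,h,e)+\tfrac12H(W,\hat\gamma_\ell,e,e).
$$
By Assumption 6, this differs from $m(W,\gamma_0)-D(W,\gamma_0,e)$ by at most
$$C\big[N_W(h)^3+N_W(h)^2N_W(e)+N_W(e)^2\big].$$
The average of this bound is $O_p(\lambda_n)$, by Step 1 and Hölder's inequality. The remainder in Lemma A.4 is also $O_p(\lambda_n)$, because $n^{-1/2}\le\eta_n\le r_n$. Hence
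$$
Q_\ell(\bar u)=\theta_0+E_\ell\psi_0+O_p(\lambda_n).\tag{12}
$$

*Step 5: the RR coefficients.* Fix an element of the original dictionary, and let $j$ be its position in $d$. Then
$$
E_\ell[d_jb'\Delta_\rho]=\partial_{\beta_j}Q_\ell(\bar u)-\partial_{\beta_j}Q_\ell(\hat u)+E_\ell H(W,\hat\gamma_\ell,d'\Delta_\beta,d_j).
$$
The last term is bounded by $C\|d'\Delta_\beta\|_{\ell,2}=O_p(r_n)$. By (10), the first two terms are
$$O_p(\lambda_n)R(\iota_j)=O_p(\lambda_n+\lambda_n/r_n+\lambda_n^{2/3}).$$
For large $n$ we have $\lambda_n\le\lambda_n^{2/3}\le\lambda_n^{1/2}\le r_n+\lambda_n/r_n$. Thus
$$
E_\ell[d_jb'\Delta_\rho]=O_p(r_n+\lambda_n/r_n)=o_p(1).\tag{13}
$$
Lemma A.3 gives $|\Delta_\rho|_\omega\xrightarrow{p}0$. Combining (11) and (12), and averaging over folds, proves the expansion.

If $b$ is finite, Assumption 4(i) provides finitely many rows $E[d_jb']$ that form a matrix of full column rank. Its sample version converges to it, so (13) gives $|\Delta_\rho|_\omega=O_p(r_n+\lambda_n/r_n)$. The last term in (11) is then $O_p(\eta_nr_n+\lambda_n\eta_n/r_n)=O_p(\lambda_n)$.

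*Step 6: variance and normality.* Since $N_W(h)\le C$, Assumption 6 gives $|m(W,\hat\gamma_\ell)-m(W,\gamma_0)|\le CN_W(h)$. Also $\sup_z|\check\alpha(z)|=O_p(1)$. So (9) holds on each fold. The quantities $\|h\|_2$, $\|a\|$, $|\Delta_\rho|_1$ and $|\hat\theta-\theta_0|$ are all $o_p(1)$. The argument following (9) completes the proof. ∎

### A.6 Proofs of Corollaries 1 and 2

Under (6),
$$\lambda_n/r_n=\eta_n+\kappa_n^2+\big(n\kappa_n^2\log(1/\kappa_n)\big)^{-1/2}.$$
This tends to zero and is at least $\eta_n$. Since $\|\cdot\|_2\le\|\cdot\|_3$, Assumption 7 holds. Also $\lambda_n=\kappa_n\eta_n+\kappa_n^3+o(n^{-1/2})$, so Theorem 2 gives (7).

For Corollary 2, give the inserted element $\hat\gamma_\ell$ the coefficient $-1$, and take the other coefficients from Assumption 3. Shifting the index by one changes the weights by bounded factors, so Assumption 7(i) holds. We have $\|e_\ell\|_2+\|a_\ell\|\le Cn^{-1/2}$ and $\sqrt n\lambda_n\to0$. Theorem 2 gives (4). ∎

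### A.7 Proof of Theorem 3

For laws in $\mathcal P_n$, both $\varepsilon$ and $\psi_0$ equal $U$ plus a uniformly bounded function of $(X,Z,A)$. Hence Assumption 1 holds, with $1\le V\le C$. Assumption 2 is immediate, Assumption 4(i) is vacuous, and Assumption 6 holds with $\Gamma=\{0\}$. Part (i) follows from Corollary 1.

We turn to part (ii). Write $\kappa=\kappa_n$ and $\eta=\eta_n$, and take $n$ large enough that $2\kappa\le1$.

*Step 1: construction.* Divide $[0,1]$ into $M=n^3$ equal cells. Let $\xi(x)$ be constant on each cell, with independent random signs as its values. Put $g(x)=\cos(\pi nx)$. For $\sigma=\pm1$, define
$$
\gamma_0=\sigma\kappa g+\eta\xi,\qquad \mu_3=g,\qquad\mu_2=g\xi,\qquad\mu_1=1-2\mu_2\gamma_0-3\mu_3\gamma_0^2 .
$$
Then $|\mu_1|+|\mu_2|+|\mu_3|\le8$. Given $(X,Z)$, let $A$ take the value $t\in\{-8,8\}^3$ with probability
$$
\frac18\Big(1+\frac1{64}\sum_{k=1}^3t_k\mu_k(X)\Big).\tag{14}
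$$
Thus $E[A_k\mid X,Z]=\mu_k(X)$. Set $Y=T\gamma_0(Z)+U$, and call the resulting law $P_{\sigma,\xi}$.

We have $E[A_1+2A_2\gamma_0+3A_3\gamma_0^2\mid X]=1$, so $\alpha_0\equiv1$ is an RR. The vector $\bar\beta=\sigma\kappa\iota_n$ satisfies $|\bar\beta|_{\omega^2}\le2$ and $\|\gamma_0-d'\bar\beta\|=\eta$. Hence $P_{\sigma,\xi}\in\mathcal P_n$.

*Step 2: the two mixtures are close.* Let $\bar P_\sigma$ be the average over $\xi$ of the $n$-fold product of $P_{\sigma,\xi}$.

The conditional density of $X$ is uniformly Lipschitz, and therefore uniformly bounded. Integration by parts gives $|Tg|\le C/n$. Each cell has conditional probability at most $C/M$, so $E_\xi\|T\xi\|^2\le C/M$. By Pinsker's inequality, replacing $Y$ by $U$ changes the product law by at most $\frac12\sqrt n\|T\gamma_0\|$ in total variation. The average of this bound over $\xi$ tends to zero.

After this replacement, consider the event that $X_1,\dots,X_n$ lie in distinct cells. It has probability at least $1-n^2/M$. Given values of $(X_i,Z_i)_{i\le n}$ in this event, the signs $\xi(X_i)$ are independent. Since (14) is affine in $\mu$, the $A_i$ are then independent with law (14) evaluated at the averages
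$$
E_\xi\mu_3=g,\qquad E_\xi\mu_2=0,\qquad E_\xi\mu_1=1-2\eta g-3g(\kappa^2g^2+\eta^2).
$$
None of these depends on $\sigma$. The total variation distance between $\bar P_1$ and $\bar P_{-1}$ therefore tends to zero. For every statistic $S$, it follows that
$$
\max_{\sigma=\pm1}\bar P_\sigma(\sigma S\ge0)\ge\tfrac12-o(1).\tag{15}
$$

*Step 3: the targets are separated.* Under $P_{\sigma,\xi}$,
$$\theta_0=\int_0^1\big(\gamma_0-g\xi\gamma_0^2-2g\gamma_0^3\big)\,dx.$$
Using $\int g=0$, $\int g^2=1/2$ and $\int g^4=3/8$, we find
$$
E_\xi\theta_0=-\sigma\big(\kappa\eta+\tfrac34\kappa^3+3\kappa\eta^2\big).
$$
As a function of $\xi$, the integral is a sum of $M$ independent terms bounded by $C/M$. Its standard deviation is thus $O(n^{-3/2})=o(\kappa\eta)$. Hence $-\sigma\theta_0\ge(\kappa\eta+\kappa^3)/2$ with probability approaching one over $\xi$. Applying (15) to $S=\tilde\theta$ proves the first inequality in (ii).

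Similarly, $\sigma\int\gamma_0g=\kappa/2+o_p(\kappa)$. Apply (15) to $S=-\int\tilde\gamma g$. On the event $\sigma S\ge0$, the Cauchy–Schwarz inequality gives $\|\tilde\gamma-\gamma_0\|\ge\kappa/\sqrt2-o_p(\kappa)$. This proves the second inequality.

*Step 4: part (iii).* The two laws with $A=(1,0,0)$ and $\gamma_0\equiv\pm n^{-1/2}$ belong to $\mathcal P_n$. Their targets differ by $2n^{-1/2}$, and their product laws have total variation distance $2\Phi(1)-1<1$, where $\Phi$ is the standard normal distribution function. So no rate faster than $n^{-1/2}$ is possible. Together with (i) and (ii), this gives the minimax rate.

If $\sqrt n(\kappa\eta+\kappa^3)\to0$, part (i) gives the normal limit. Conversely, suppose $\sqrt n(\kappa\eta+\kappa^3)\ge2c>0$ along a subsequence. Since $V\le C$, a normal limit along every sequence of laws would bound the first supremum in (ii) by $1-\Phi(c/\sqrt C)+o(1)$ on that subsequence. This is eventually bounded away from $1/2$ from below, which contradicts (ii). ∎
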